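# Super-Algebraic Deep ReLU Expression Rates for Degenerate Holomorphic Bayesian Inverse Problems in the Small Noise Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian inverse problems with a fixed number $K$ of observations, Gaussian noise of covariance $\Sigma\le I$, and a series prior on a Banach space. The prior is either uniform, or Gaussian with $p$-summable terms for some $p<1$. The forward map and the quantity of interest (QoI) are holomorphic, with at most exponential growth, on a uniform neighborhood of its support. The forward map may have arbitrary critical points.

For every $\gamma>0$ and $\Sigma\ge\sigma^2I$, we prove that ReLU networks of size $C_\gamma(\varepsilon\sigma)^{-\gamma}$ express the data-to-QoI map with root mean square error $\varepsilon$ under the law of the data. If the prior is uniform and the forward map has rank $K$ at one point, size $C_\gamma\varepsilon^{-\gamma}$ suffices for all $0\le\Sigma\le I$, including exact data. This is optimal: no fixed subpolynomial bound holds for all such problems. In particular, the exponential rates known for fixed noise cannot in general be made uniform in the noise. The proof rests on a dimension-free Sard theorem in measure.

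**Key words:** Deep ReLU neural networks, Bayesian inverse problems, small noise limit, quantitative Sard theorem

**Subject Classification:** 41A25, 41A46, 62F15, 32U35

## 1 Introduction

A surrogate for the map from observation data to a posterior expectation replaces repeated posterior sampling by one function evaluation. Such a surrogate is most valuable when the observations are accurate, since sampling is then most expensive. But accurate observations also remove the smoothing effect of the noise. The data-to-QoI map becomes singular at critical values of the forward map, and in infinite dimensions these can fill an interval even for a cubic polynomial [17]. We determine what remains of the expression rate in this regime.

### 1.1 Previous Work

Herrmann, Schwab and Zech [10] proved exponential ReLU expression rates on compact sets of data, for any measurable forward map and fixed nondegenerate Gaussian noise. Their constants depend on $\Sigma$. In their Section 7 they leave open the limit $\Sigma\to0$ and the generalization error.

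Dependence on the noise level $\sigma$ has since been studied for denoisers, which are particular data-to-QoI maps. Gao and Jiao [5] obtain size $\sigma^{-K}$, up to logarithms, for sub-Gaussian laws. They obtain smaller powers for Hölder densities bounded below on a cube. Mu et al. [20] obtain a power of $1/\sigma$ governed by the Minkowski dimension of the support. Methods based on the Laplace approximation [22] are robust in $\sigma$ for posteriors concentrating at a nondegenerate mode. For holomorphic forward maps themselves, the known expression rates under $p$-summability are algebraic [23], as are the minimax learning rates [11].

Laws of polynomials in many variables have dimension-free regularity, but only of a small fractional order [15]. The structure theorems and dimension reductions in [12, 4, 6] are designed for fixed degree. We need degree proportional to $\log(1/\varepsilon)$ and total complexity $\varepsilon^{-\gamma}$. The quantitative Sard theorems in [24, 18] have dimension-dependent constants, and the extension to infinite dimensions in [18] requires exponential approximability.

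### 1.2 Contributions

Under the assumptions of Section 2 we prove the following, for every $\gamma>0$.

1. The joint law of data and QoI is $\varepsilon$-close to a mixture of $\varepsilon^{-\gamma}$ polynomial images of a cube. The dimension of the cube and the degree do not depend on $\varepsilon$ or $\Sigma$ (Corollary 4.4).
2. Size $C(\varepsilon\sigma)^{-\gamma}$ suffices for root mean square error $\varepsilon$ when $\Sigma\ge\sigma^2I$. For uniform priors and full rank at one point, the factor $\sigma$ can be dropped (Theorem 5.2). For uniform priors we assume no rate of decay of the series.
3. The bound $\varepsilon^{-o(1)}$ cannot be replaced by any specific subpolynomial function (Theorem 5.3).
4. For uniform priors and full rank at one point, least squares on $S$ simulated pairs has mean square error $CS^{-1+\gamma}$, uniformly in the noise (Corollary 5.4).

The main step is Theorem 4.1. Near-critical values may be abundant, but those attained with nonnegligible probability are few, in any dimension.

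### 1.3 Outline

Sections 2 and 3 give the setting and examples. Section 4 analyzes the law of the data. Section 5 proves the results on networks, and Section 6 discusses their scope. Appendix A proves the Sard theorem. Appendix B contains two lemmas on semialgebraic integrals.

### 1.4 Notation

We write $|\cdot|$ for Euclidean norm, cardinality and Lebesgue measure, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The distance $d_{BL}(\mu,\mu')$ is the supremum of $|\int f\,d(\mu-\mu')|$ over $1$-Lipschitz $f$ with $|f|\le1$.

The integer $n$ plays the role of $\log(1/\varepsilon)$. Constants $C$, and the threshold in "for large $n$", may depend on the fixed parameters of a statement. They never depend on $n$, on $\Sigma$, on the number $J$ of variables, or on the polynomials under consideration.

## 2 Bayesian Inverse Problems

Let $X$ be a real Banach space. The prior $\pi_0$ is the law of $u=\bar u+\sum_{j\ge1}y_j\psi_j$, with $\bar u,\psi_j\in X$ and independent $y_j$. We admit two cases.

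- **(U)** The $y_j$ are uniform on $[-1,1]$, and the series converges uniformly in $y\in[-1,1]^{\mathbb N}$.
- **(N)** The $y_j$ are standard normal, and $(\|\psi_j\|)_j\in\ell^p$ for some $0<p<1$.

The support $X'$ of $\pi_0$ is convex, and it is compact in case (U). On the forward map $G:X'\to\mathbb R^K$ and the QoI $\phi:X'\to\mathbb R$ we always assume the following.

- **(H)** For some $\tau,C_F>0$, the map $F=(G,\phi)$ extends holomorphically to $\{v\in X_{\mathbb C}:\operatorname{dist}(v,X')<\tau\}$, with $|F(v)|\le C_Fe^{C_F\|v\|}$.

Where stated, we also assume that the observations are not functionally dependent.

- **(R)** For some indices $j_1,\dots,j_K$, the function $\Delta(u)=\det\big(DG(u)\psi_{j_l}\big)_{l\le K}$ does not vanish identically on $X'$.

For $K=1$, condition (R) only says that $G$ is not constant.

The data are $\delta=G(u)+\eta$, where $\eta\sim N(0,\Sigma)$ is independent of $u$ and $0\le\Sigma\le I$. The data-to-QoI map is
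$$f_\Sigma(\delta)=\mathbb E[\phi(u)\mid\delta].$$
For $\Sigma>0$ this is the posterior expectation studied in [10].

## 3 Examples

**Diffusion equations.** Consider $-\nabla\cdot(a\nabla q)=f$ with Dirichlet conditions on a bounded Lipschitz domain, and let $X=L^\infty$. Let $G$ and $\phi$ consist of continuous linear functionals of $q$. The complex Lax–Milgram lemma gives (H) if $a=u$ is uniformly positive on $X'$ in case (U). It also gives (H) for $a=e^u$ in either case, with any $\tau<\pi/2$. Finitely many entries of the Dirichlet-to-Neumann map are covered in the same way. For holomorphy in a nonlinear problem with uncertain geometry, see [3].

**Denoising.** Taking for $\phi$ the components of $G$ gives the denoiser of the law of $G(u)$. Its score at noise level $\sigma$ is $\sigma^{-2}(\mathbb E[G\mid\delta]-\delta)$. Theorem 5.2(i) therefore expresses the score with size $C(\varepsilon\sigma)^{-\gamma}$ as well, even when the law of $G(u)$ is singular.

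## 4 Structure of the Law of the Data

We work on $\Omega=SO(3)^J$, for arbitrary finite $J$, with Haar probability measure. A polynomial on $\Omega$ is a polynomial in the matrix entries. The entries $(\omega_j)_{33}$ are independent and uniform on $[-1,1]$. The advantage of $\Omega$ over the cube is that it has many measure-preserving polynomial flows.

For a unit vector $e$, let $\nabla_jf\cdot e$ be the derivative of $f$ when $\omega_j$ is multiplied on the right by a rotation about $e$. Put $|\nabla f|^2=\sum_j|\nabla_jf|^2$.

### 4.1 Near-Critical Values

Let $Q$ be a real polynomial on $\Omega\times\mathbb R$. By a *root* of $Q$ at $\omega$ we always mean a simple real root $c$ of $Q(\omega,\cdot)$. It is locally a smooth function of $\omega$. Define
$$B_Q(v,w)=\{\omega:\ Q\text{ has a root }c\text{ at }\omega\text{ with }|c-v|\le w,\ |\nabla c|\le w\}.$$

**Theorem 4.1** *For $A\ge1$ and $\gamma>0$ there is $\beta>0$ such that the following holds for large $n$. For every $J$, every $Q$ of degree at most $\beta n$ and every $w>0$, the set*
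$$H_Q(w)=\{v\in\mathbb R:\ \mathbb P(B_Q(v,w))\ge e^{-An}\}$$
*has measure at most $e^{\gamma n}w$.*

No bound on the coefficients of $Q$ is required. The proof is in Appendix A.

### 4.2 Random Slices

We next write the law of a polynomial map as an average of its laws on slices of bounded dimension. Almost all of these laws turn out to be dominated by one measure of small mass.

**Proposition 4.2** *For $r\in\mathbb N$, $A\ge1$ and $\gamma>0$ there are $d,q\in\mathbb N$ and $\beta>0$ with the following property for large $n$. Let $P:\Omega\to\mathbb R^r$ be polynomial of degree at most $m$, with $1\le m\le\beta n$ and $\|P\|_2\le e^{An}$.*

*Then there are $\Omega'=SO(3)^{J'}$ and polynomial maps $p_\omega:[0,1]^d\to\mathbb R^r$, $\omega\in\Omega'$, of degree at most $q$. Their coefficient vector $P'(\omega)$ is polynomial of degree at most $Cm$, and $\|P'\|_2\le C\|P\|_2$. Moreover, independent uniform $\omega\in\Omega'$ and $\theta\in[0,1]^d$ can be coupled with a uniform $\omega_0\in\Omega$ and a random vector $s$ so that:*

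*(a) $\|s-P(\omega_0)\|_2+\|s-p_\omega(\theta)\|_2\le Ce^{-An}$.*

*(b) Given $\omega$, the vector $s$ has a density $Z(\omega,\cdot)$. There is a function $\nu\ge0$ with $\int\nu\le e^{\gamma n}$ and $\mathbb P(Z(\omega,s)>\nu(s))\le Ce^{-An}$.*

**Proof.** Assume $\gamma\le1$. Put $h=e^{-An}$, $L=e^{\gamma n/(10r)}$ and $A_1=(2r+1)A$. The integers $t=\lceil3A_1n/\log L\rceil$ and $d=3rt+1$ do not depend on $n$. Call an event *negligible* if its probability is at most $Ce^{-An}$.

**Step 1 (slices).** Let $\Omega_0=\Omega$ and $\Omega_{i+1}=\Omega_i^2$. Let $\mathrm{Rot}(\cdot)$ denote rotation about the third axis $e_3$. Take $\omega=\omega_d$ uniform in $\Omega'=\Omega_d$. Writing $\omega_{i+1}=(\bar\omega_{i+1},o_{i+1})$, define, factor by factor,
$$\omega_i=\bar\omega_{i+1}\,o_{i+1}\,\mathrm{Rot}(\theta_{i+1}/L)\,o_{i+1}^\top .$$
For fixed $(o_{i+1},\theta)$, the point $\omega_i$ is uniform. Set $s=P(\omega_0)+h\zeta$, where $\zeta$ is independent of $(\omega,\theta)$ and has independent coordinates with density $\varrho(x)=(1-|x|)_+$.

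Regard $P(\omega_0)$ as a function of $(\omega_i,\theta_1,\dots,\theta_i)$. It is a polynomial in $\omega_i$ and a trigonometric polynomial in each $\theta_l/L$, with degrees at most $3^dm$. For every fixed real $\theta$, its $L^2(\Omega_i)$ norm is $\|P\|_2$. By Bernstein's inequality, each $\theta$-derivative multiplies this bound by at most $3^dm/L\le L^{-1/2}$.

Let $p^i_{\omega_i}$ be its Taylor polynomial of degree $q$ at $\theta=0$. The coefficient vector $a_i(\omega_i)$ has degree at most $Cm$ and norm at most $C\|P\|_2$, and
$$\|P(\omega_0)-p^i_{\omega_i}(\theta)\|_2\le C_qL^{-q/2}e^{An}.\tag{1}$$
With $p_\omega=p^d_\omega$ and $q$ large, this proves (a).

**Step 2 (densities and roots).** Write $s^k=(s_1,\dots,s_k)$. Let $Z_{i,k}(\omega_i,\cdot)$ be the density of $s^k$ given $(\omega,\theta_{i+1},\dots,\theta_d)$. It depends on these variables only through $\omega_i$. Put $z_{i,k}=Z_{i,k}(\omega_i,s^k)$ and $z_{i,0}=1$.

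We have $z_{i,k}\le h^{-r}$ and $\mathbb P(z_{i,k}<x,\ |s|\le e^{2An})\le Cxe^{2rAn}$. Hence, outside a negligible event,
$$|s|\le e^{2An},\qquad e^{-A_1n}\le z_{i,k}\le e^{A_1n}\quad\text{for all }i,k.\tag{2}$$
The quantity
$$\tilde z_{i,k}=h^{-k}\int_{[0,1]^i}\prod_{l\le k}\varrho\Big(\frac{s_l-p^i_{\omega_i}(\theta')_l}{h}\Big)\,d\theta'$$
differs from $z_{i,k}$ by at most $Ch^{-r-1}$ times the $\theta$-average of the Taylor remainder. By (1) and (2), we can fix $q$ so that all ratios $\tilde z_{i,k}/z_{i,k}$ lie in $[1/2,2]$ outside a negligible event.

Apply Lemma B.1 to $h^k\tilde z_{i,k}$, with parameters $(a_i,h,s^{k-1})$ and variable $s_k$. After substituting $a_i(\omega_i)$, we obtain lists $\mathcal Q_{i,k}$ of at most $C$ polynomials on $\Omega_i\times\mathbb R$. They have degree at most $Cm$, have bounded degree in the last variable, and depend on $s$ only through $s^{k-1}$.

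Let $w_{i,k}$ be the largest integer power of $2$ not exceeding $Lz_{i,k-1}/z_{i,k}$. Outside a negligible event, for all $i$ and $k$,
$$\text{some }Q\in\mathcal Q_{i,k}\text{ has a root }c\text{ at }\omega_i\text{ with }|c-s_k|\le w_{i,k}.\tag{3}$$
By (2), $w_{i,k}$ belongs to the set $\mathcal W$ of powers of $2$ in $[e^{-3A_1n},e^{3A_1n}]$, and $|\mathcal W|\le Cn$.

**Step 3 (an index with small gradients).** Fix $k$. For $i<d$, consider the roots at $\omega_i$ of the members of $\mathcal Q_{i,k}$. Let $\dot c$ be the derivative of such a root in $\theta_{i+1}$, with $\omega_{i+1}$ and $s^{k-1}$ held fixed. Consider three events:

- (E1) $z_{i,k}>Lz_{i+1,k}$.
- (E2) $z_{i,k}\le Lz_{i+1,k}$, and some root and some $w\in\mathcal W$ satisfy $|c-s_k|\le w$ and $|\dot c|>L^3w$.
- (E3) Some root satisfies $|\dot c|<L^{-2}|\nabla c|$.

We claim that, outside a negligible event, each occurs for at most $t$ indices $i$.

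The $\sigma$-algebras $\mathcal G_i=\sigma(\omega,\theta_{i+1},\dots,\theta_d,s^k)$ decrease in $i$. By Bayes' formula, the density of $\theta_{i+1}$ given $\mathcal G_{i+1}$ is $z_{i,k}/z_{i+1,k}$. Thus $\mathbb E[\max(1,z_{i+1,k}/z_{i,k})\mid\mathcal G_{i+1}]\le2$. The product of these maxima has mean at most $2^d$, so it is at most $e^{An}$ outside a negligible event. With (2), this gives $\prod_i\max(1,z_{i,k}/z_{i+1,k})\le e^{3A_1n}$, which proves the claim for (E1).

For (E2), condition on $\mathcal G_{i+1}$ and fix $Q$ and $w$. For each value of $c$, the function $Q(\omega_i,c)$ of $\theta_{i+1}\in[0,1]$ either vanishes identically or has at most $Cm$ zeros. So the root branches have total variation at most $Cmw$ inside the strip $|c-s_k|\le w$. The values of $\theta_{i+1}$ at which one of them has $|\dot c|>L^3w$ therefore have measure at most $CmL^{-3}$. On (E2) the conditional density is at most $L$. Hence (E2) has conditional probability at most $CnmL^{-2}\le1/L$.

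For (E3), use the increasing $\sigma$-algebras $\mathcal F_i=\sigma(\omega_i,\theta_1,\dots,\theta_i,\zeta)$. The roots and their gradients are $\mathcal F_i$-measurable, $o_{i+1}$ is independent of $\mathcal F_i$, and
$$L\dot c=\sum_j\nabla_jc\cdot o_{i+1,j}e_3 .$$
Given $\mathcal F_i$, this is a sum of independent uniform variables with total variance $|\nabla c|^2/3$. If $\nabla c\ne0$, it is log-concave and so has density at most $C/|\nabla c|$. Thus (E3) has conditional probability at most $C/L$.

In both cases, successive conditioning bounds the probability of $t$ occurrences by $2^d(C/L)^t$, which is negligible. This proves the claim.

Since $d>3rt$, outside a negligible event there is an index $i$ at which none of the three events occurs for any $k$. At this index the roots in (3) satisfy $|\nabla c|\le L^5w_{i,k}$. So for every $k$,
$$\omega_i\in B_Q(s_k,L^5w_{i,k})\quad\text{for some }Q\in\mathcal Q_{i,k}.\tag{4}$$

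**Step 4 (domination).** Apply Theorem 4.1 with parameters $(3r+2)A$ and $\gamma/(10r)$, and choose $\beta$ accordingly. Then $|H_Q(L^5w)|\le L^6w$.

The pair $(\omega_i,s^k)$ has density at most $h^{-r}$. Therefore
$$\mathbb P\big(|s|\le e^{2An},\ \omega_i\in B_Q(s_k,L^5w),\ s_k\notin H_Q(L^5w)\big)\le Ch^{-r}e^{2rAn}e^{-(3r+2)An}=Ce^{-2An}.$$
The union of these events over $i,k,Q$ and $w\in\mathcal W$ is negligible. Define
$$\nu_k(s^k)=\sum_{i<d}\ \sum_{Q\in\mathcal Q_{i,k}}\ \sum_{w\in\mathcal W}\frac Lw\,\mathbf 1\{s_k\in H_Q(L^5w)\},\qquad \nu=2d\prod_{k\le r}\nu_k .$$
For every $s^{k-1}$ we have $\int\nu_k\,ds_k\le L^8$, so $\int\nu\le e^{\gamma n}$. By (4), outside a negligible event some $i<d$ satisfies
$$z_{i,r}=\prod_k\frac{z_{i,k}}{z_{i,k-1}}\le\prod_k\frac L{w_{i,k}}\le\frac{\nu(s)}{2d}.\tag{5}$$

Given $(\omega,s)$, the density of $(\theta_{i+1},\dots,\theta_d)$ is $z_{i,r}/z_{d,r}$. So with conditional probability at least $1/2$ we have $z_{i,r}\ge z_{d,r}/(2d)$ for all $i<d$. Consequently $\mathbb P(z_{d,r}>\nu(s))$ is at most twice the probability that (5) fails for all $i$. This proves (b). $\square$

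### 4.3 Finite-Dimensional Compression

Let $\mathcal M_n(N,q)$ consist of all convex combinations of at most $N$ laws of the form $\operatorname{Law}(p(\theta))$. Here $\theta$ is uniform on $[0,1]^q$, and $p$ is a polynomial map of degree at most $q$ with coefficients bounded by $e^{qn}$.

**Theorem 4.3** *For $r\in\mathbb N$, $A\ge1$ and $\gamma>0$ there are $q$ and $\beta>0$ such that the following holds for large $n$. If $P:\Omega\to\mathbb R^r$ is polynomial of degree at most $\beta n$ and $\|P\|_2\le e^n$, then $\operatorname{Law}(P)$ is within $d_{BL}$-distance $e^{-An}$ of $\mathcal M_n(e^{\gamma n},q)$.*

**Proof.** Put $A'=(4r+6)A$ and $L=e^{\gamma n/4}$. Let $\mathcal H$ be the Sobolev space $H^{-r-2}(\mathbb R^r)$. The map $\Phi_0$ sending a point to its Dirac measure in $\mathcal H$ is bounded and Lipschitz.

Starting from $P_0=P$ and $V_0=\{0\}$, we construct polynomial maps $P_l$, bounded Lipschitz maps $\Phi_l$ into $\mathcal H$, and subspaces $V_l\subset\mathcal H$. Write $e_l=\|\operatorname{dist}(\Phi_l(P_l),V_l)\|_2$.

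Apply Proposition 4.2 to $P_l$ with parameters $2A'$ and $\gamma/4$, and set
$$P_{l+1}=P_l',\qquad\Phi_{l+1}(a)=\int\Phi_l(p_a(\theta))\,d\theta ,$$
where $p_a$ is the polynomial with coefficient vector $a$. By (a), the means of $\Phi_{l+1}(P_{l+1})$ and $\Phi_l(P_l)$ differ by at most $Ce^{-A'n}$.

Let $\bar Z$ be the density of $s$. Define $T:L^2(\bar Z)\to L^2(\Omega')$ by
$$Tg(\omega)=\int g(s)Z(\omega,s)\mathbf 1\{Z(\omega,s)\le\nu(s)\}\,ds ,$$
and extend it to $\mathcal H$-valued functions. By (a) and (b), $\|\Phi_{l+1}(P_{l+1})-T\Phi_l\|_2\le Ce^{-A'n}$. Also
$$\|T\|_{HS}^2\le\int\frac{\nu(s)\,\mathbb EZ(\omega,s)}{\bar Z(s)}\,ds\le L .$$
So at most $L^3$ singular values of $T$ exceed $1/L$.

The component of $\Phi_l$ orthogonal to $V_l$ has $L^2(\bar Z)$ norm at most $e_l+Ce^{-A'n}$. Apply $T$ to this component. The large singular values produce a function with values in a fixed subspace of dimension at most $L^3$. Adding that subspace to $V_l$ gives $V_{l+1}$ with
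$$e_{l+1}\le e_l/L+Ce^{-A'n}.$$

Stop at $l=\lceil4A'/\gamma\rceil$. Then $e_l\le Ce^{-A'n}$ and $\dim V_l\le lL^3$. Degrees and norms have grown only by constant factors, so all these applications of Proposition 4.2 are valid if $\beta$ is small. Each $\Phi_l(a)$ is the law of a polynomial of bounded degree on a cube of bounded dimension, with coefficients linear in $a$.

Condition on $|P_l|\le e^{2A'n}$. This changes the mean of $\Phi_l(P_l)$ by at most $Ce^{-A'n}$. Let $\Pi$ be the orthogonal projection onto $V_l$. By Carathéodory's theorem, the conditional mean of $(\Pi\Phi_l(P_l),\|(I-\Pi)\Phi_l(P_l)\|)$ is a convex combination of at most $\dim V_l+2$ of its values. The same combination of the measures $\Phi_l(P_l)$ is an element $\tilde\mu\in\mathcal M_n(e^{\gamma n},q)$, for a suitable $q$, and
$$\|\operatorname{Law}(P)-\tilde\mu\|_{\mathcal H}\le Ce^{-A'n}.$$

Finally, mollify a test function for $d_{BL}$ at scale $e^{-2An}$, and cut it off smoothly at radius $e^{3An}$. The result has $H^{r+2}$ norm at most $Ce^{(A'-2A)n}$. By Markov's inequality, $\operatorname{Law}(P)$ loses mass at most $e^{-2An}$ under the cutoff. Testing with the cutoff itself gives the same bound for $\tilde\mu$, up to a constant. Hence $d_{BL}(\operatorname{Law}(P),\tilde\mu)\le Ce^{-2An}$. $\square$

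**Corollary 4.4** *Assume (H), and (U) or (N). For $A\ge1$ and $\gamma>0$ there is $q$ such that, for large $n$ and all $0\le\Sigma\le I$, the law of $(\delta,\phi(u))$ is within $d_{BL}$-distance $e^{-An}$ of $\mathcal M_n(e^{\gamma n},q)$.*

**Proof.** Take $\beta\le1$ from Theorem 4.3 for the parameters $K+1$, $2A$ and $\gamma/2$. Fix a small $\kappa>0$. We claim that, up to $e^{-2An}$ in total variation, $\pi_0$ is a mixture of $e^{o(n)}$ laws of variables $u_0+v$, where $u_0\in X'$ is deterministic and
$$\|u_0\|=o(n),\qquad v=\sum_jt_jy_j\psi_j\ \text{ with }0<t_j\le1,\qquad\mathbb E\|v\|^{2n}\le(\kappa\tau)^{2n}.\tag{6}$$

In case (U), subdivide the ranges of finitely many coordinates into finitely many short intervals.

In case (N), reorder so that $\|\psi_j\|\le Cj^{-1/p}$. By Poisson summation, $N(0,1)$ is within $Ce^{-cn^{4/3}}$ in total variation of a mixture of the laws $N(x,n^{-2})$ with $x\in n^{-2}\mathbb Z$ and $|x|\le n^{2/3}$. The weights are proportional to the $N(0,1-n^{-2})$ density at $x$. Use this for the coordinates $j\le n^p$. It gives $e^{O(n^p\log n)}$ components, with $t_j=1/n$ for these $j$ and $t_j=1$ otherwise. Then $\sum t_j\|\psi_j\|=o(1)$ and $\sum t_j^2\|\psi_j\|^2=o(1/n)$, and Gaussian concentration gives (6).

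Let $F_m(v)$ be the Taylor polynomial of $F$ at $u_0$ of degree $m=\lfloor\beta n\rfloor$. By Cauchy's estimate, the term of degree $k$ is at most $e^{o(n)}(\|v\|/\tau)^k$. Hence $\|F_m(v)\|_2\le e^{o(n)}$. Except with probability $\kappa^n$ we have $\|v\|\le\sqrt\kappa\,\tau$, and then the remainder is at most $e^{o(n)}\kappa^{m/2}$. Choose $\kappa$ so that both of these quantities are at most $e^{-2An}$.

Now truncate the series for $v$. Replace every normal variable, including those generating $\eta$, by a long normalized sum of uniform variables. This approximates the law and the second moment of $F_m(v)+(\eta,0)$ arbitrarily well, and it does not increase the degree. Apply Theorem 4.3 to each component of the mixture. $\square$

## 5 DNN Expression Rates

### 5.1 Definitions

We use feed-forward ReLU networks as in [10]. The size of a network is its number of nonzero weights and biases. Let $\mathcal N(\varepsilon,\Sigma)$ be the least size of a network $\tilde f$ with
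$$\mathbb E|f_\Sigma(\delta)-\tilde f(\delta)|^2\le\varepsilon^2 .$$

All networks of size at most $N$ fit into one acyclic architecture with $O(N^2)$ parameters. Their class therefore has pseudo-dimension $O(N^4)$ [1, Chapter 8]. By [9], after clipping to $[-1,1]$, an $\varepsilon$-separated family of them in $L^1$ of any probability measure has cardinality at most
$$(C/\varepsilon)^{CN^4}.\tag{7}$$

### 5.2 Deep ReLU Approximation

Condition (R) supplies a small amount of regularity without any noise. The argument is standard; compare [15].

**Lemma 5.1** *Assume (U), (H) and (R). There is $\alpha>0$ such that, for $g\in\{1,\phi\}$, all measurable $f$ with $|f|\le1$, and all $v\in\mathbb R^K$,*
$$\big|\mathbb E\big[g\,(f(G+v)-f(G))\big]\big|\le C|v|^\alpha .$$

**Proof.** At each $u_0\in X'$, some derivative $\partial_\psi^k\Delta(u_0)$ is nonzero, with $k\ge0$ and $\psi$ a finite combination of the $\psi_j$. Otherwise $\Delta$ would vanish on every segment in $X'$ starting at $u_0$. So $X'$ is covered by finitely many balls, on each of which one such derivative is bounded away from zero. The one-dimensional sublevel set estimate on lines in direction $\psi$, with Fubini's theorem, gives $\mathbb P(|\Delta|\le t)\le Ct^{\alpha'}$ for some $\alpha'>0$.

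It suffices to treat smooth $f$ and $|v|\le1$. By Cramer's rule,
$$\Delta\,(v\cdot\nabla f)(G)=\sum_lb_l\,\partial_{y_{j_l}}(f\circ G),$$
where the $b_l$ and their first derivatives in the $y_{j_l}$ are $O(|v|)$. Multiply by $g\Delta/(\Delta^2+t^2)$ and integrate by parts. Including the boundary terms, the resulting expectation is at most $C|v|t^{-2}$ in modulus. Applying this to translates of $f$ bounds the left side of the assertion by
$$C|v|t^{-2}+C\,\mathbb E\frac{t^2}{\Delta^2+t^2}\le C\big(|v|t^{-2}+t+t^{\alpha'/2}\big).$$
Take $t=|v|^{1/4}$. $\square$

We can now prove the main result.

**Theorem 5.2** *Assume (H), and let $\gamma>0$. There is a constant $C_\gamma$ such that the following hold for all $\varepsilon,\sigma\in(0,1]$.*

*(i) Under (U) or (N), $\mathcal N(\varepsilon,\Sigma)\le C_\gamma(\varepsilon\sigma)^{-\gamma}$ whenever $\sigma^2I\le\Sigma\le I$.*

*(ii) Under (U) and (R), $\mathcal N(\varepsilon,\Sigma)\le C_\gamma\,\varepsilon^{-\gamma}$ whenever $0\le\Sigma\le I$.*

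**Proof.** It suffices to obtain error $Ce^{-n}$ with size $e^{c\gamma n}$ for large $n$, where $c$ is an absolute constant. In case (i) we may assume $\sigma\ge e^{-n}$.

**Step 1 (discretization).** Let $T=3^n$, and let $\phi_T$ be $\phi$ clipped to $[-T,T]$. Since $\phi(u)\in L^4$, this changes $f_\Sigma$ by at most $C/T$ in $L^2$.

Consider the measures $\mathbb P(\delta\in\cdot)$ and $\mathbb E[\phi_T\mathbf 1_{\delta\in\cdot}]$. Translation by $v$ changes them in total variation by at most $CT|v|/\sigma$ in case (i). In case (ii), Lemma 5.1 gives the bound $C|v|^\alpha$. So they have densities $Z$ and $Z'$. Moreover, for $h=2^{-An}$ with a suitable fixed integer $A$,
$$\|Z(\cdot+v)-Z\|_{L^1}+\|Z'(\cdot+v)-Z'\|_{L^1}\le T^{-4}\qquad(\|v\|_\infty\le2h).\tag{8}$$

Let $[x]$ be $x$ rounded down to $h\mathbb Z^K$, and let $\varrho_h(x)=\prod_kh^{-1}\varrho(x_k/h)$. By (8), the functions
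$$x\mapsto\mathbb E\,\varrho_h(\delta-[x]),\qquad x\mapsto\mathbb E\big[\phi_T\,\varrho_h(\delta-[x])\big]\tag{9}$$
are within $CT^{-4}$ of $Z$ and $Z'$ in $L^1$. Put $R=2^{4n}$. The data leave the box $[-R,R)^K$ with probability at most $CT^{-4}$.

**Step 2 (a Boolean circuit).** The integrands in (9) are semialgebraic functions of $(\delta,\phi,[x],h,T)$, defined over $\mathbb Q$. Their suprema and Lipschitz constants in $(\delta,\phi)$ are $e^{O(n)}$. By Corollary 4.4, we may replace the law of $(\delta,\phi)$ by an element of $\mathcal M_n(e^{\gamma n},q)$, with pointwise error at most $T^{-4}R^{-K}$. We may also round its weights and coefficients to $O(n)$ bits.

After scaling the integrands to be bounded by $1$, Lemma B.2 evaluates each remaining integral to any prescribed accuracy $e^{-O(n)}$ in time $Ce^{\gamma n}$. From the bits of $[x]$ we thus compute functions $\hat Z,\hat Z'$ that are within $CT^{-4}$ of $Z,Z'$ in $L^1$ of the box.

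Let $\hat f$ be $\hat Z'/\hat Z$ clipped to $[-T,T]$, with $\hat f=0$ where $\hat Z\le0$. Since $|Z'|\le TZ$,
$$|\hat f-Z'/Z|\,Z\le|\hat Z'-Z'|+3T|\hat Z-Z| .$$
So the mean square error of $\hat f$ on the box is at most $CT^{-2}$. Computations are simulated by circuits with polynomial overhead. Hence a Boolean circuit of size $e^{c\gamma n}$ computes $\hat f$ to accuracy $1/T$.

**Step 3 (the network).** ReLU units realize Boolean gates exactly, and arranging them in layers at most squares the size; see [16] for a systematic use of such simulations. The $O(n)$ bits of $[x]$ are obtained by successive comparisons and subtractions. Replace each comparison by a steep ramp. The bits are then exact outside an arbitrarily thin neighborhood of the grid hyperplanes, which we choose to have probability at most $T^{-4}$.

Finally, clip the output to $[-T,T]$. This neighborhood and the exterior of the box then contribute at most $CT^{-2}$ to the mean square error. $\square$

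### 5.3 Optimality

**Theorem 5.3** *Let $N_0:(0,1)\to[1,\infty)$ satisfy $\log N_0(\varepsilon)=o(\log(1/\varepsilon))$ as $\varepsilon\to0$. There is a problem with $K=2$ and entire $G,\phi$, satisfying (U), (H) and (R), and there is a sequence $\varepsilon_l\to0$, such that*
$$\mathcal N(\varepsilon_l,0)\ge N_0(\varepsilon_l)\quad\text{and}\quad\mathcal N(\varepsilon_l,\varepsilon_l^4I)\ge N_0(\varepsilon_l).$$
*If $\log N_0(\varepsilon)=\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2$ for small $\varepsilon$, one can also prescribe $\|\psi_j\|=j^{-\alpha}$ for any $\alpha>0$.*

**Proof.** As in Kupka's example [17], the values of $G$ will encode sign patterns.

**Step 1 (construction).** Let $X=c_0$, $\bar u=0$ and $\psi_j=b_je_j$, where $1\ge b_j\downarrow0$. Split $\mathbb N$ into blocks $I_l=(J_{l-1},J_l]$, with $J_0=0$ and $J_l$ growing rapidly. For $j\in I_l$ put
$$s_j(y)=y\sum_{k<10J_l}\binom{2k}k4^{-k}(1-y^2)^k,\qquad\tau_l=\Big(\frac{b_{J_l}}{2l}\Big)^{40J_l},\qquad a_j=\tau_l8^{-j}.$$
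The untruncated series equals $\operatorname{sgn}y$, and its coefficients decrease. Hence $0\le1-|s_j(y)|\le(1-y^2)^{10J_l}$ on $[-1,1]$. With signs $\xi_S=\pm1$ to be chosen, set
$$G_1=\sum_ja_js_j(y_j),\qquad G_2=\sum_ja_j\big(1-s_j(y_j)^2\big),\qquad\phi=\sum_l\tau_l\sum_{\emptyset\ne S\subset I_l}\xi_S\prod_{j\in S}y_j .$$

On the complex ball of radius $R\ge1$, block $l$ contributes at most $CJ_l^2(R/l)^{40J_l}$ to each series. So these maps are entire and satisfy (H). Also $|\phi|\le1$ on $X'$. The Jacobian determinant in $(y_1,y_2)$ is $2a_1a_2s_1's_2'(s_1-s_2)$, so (R) holds.

**Step 2 (reading off the signs).** Fix $l\ge2$, and write $J=J_l$ and $a=a_J$. We have
$$\Big|G_1-\sum_{j\le J}a_j\operatorname{sgn}y_j\Big|\le G_2+a/7,$$
and distinct sums $\sum_{j\le J}\pm a_j$ are more than $a$ apart. So if $|\eta|\le a/20$ and $\delta_2\le a/4$, the sum nearest to $\delta_1$ has the signs of $y_1,\dots,y_J$. For nonempty $S\subset I_l$, let $t_S(\delta)$ be $\mathbf 1\{\delta_2\le a/4\}$ times the product of these decoded signs over $S$.

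The signs of the $y_j$ are independent of their moduli, and $G_2$ depends only on the moduli. For $|\eta|\le a/20$ this gives
$$\xi_S\,\mathbb E[\phi\,t_S(\delta)\mid\eta]=\tau_l\,\mathbb E\Big[\mathbf 1\{G_2+\eta_2\le a/4\}\prod_{j\in S}|y_j|\ \Big|\ \eta\Big].$$
Suppose $|y_j|\ge1/2$ on $I_l$ and $|y_j|\ge1-a/40$ for $j\le J_{l-1}$. Then $G_2\le a/40+a/70+a/7<a/5$, provided $J\ge6$. So the right side is at least
$$4\varepsilon_l:=\tau_l\,4^{-J}(a/40)^{J_{l-1}} .$$
For $\Sigma\in\{0,\varepsilon_l^4I\}$ we have $\mathbb P(|\eta|>a/20)\le\varepsilon_l^2$. Therefore $\xi_S\,\mathbb E[f_\Sigma t_S]\ge3\varepsilon_l$.

**Step 3 (counting).** A network with error at most $\varepsilon_l$, once clipped to $[-1,1]$, satisfies $\xi_S\,\mathbb E[\tilde ft_S]\ge2\varepsilon_l$ for all such $S$. The law of $\delta$ does not depend on $\xi$. So clipped networks for different sign choices on block $l$ are $4\varepsilon_l$ apart in $L^1$, whatever the signs on the other blocks.

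There are $2^{2^{J-J_{l-1}}-1}$ sign choices on block $l$. Also
$$J\le\log(1/\varepsilon_l)\le C_lJ\log(2/b_J),$$
where $C_l$ depends only on $l$ and $J_{l-1}$. Take $b_j=1/l$ on $I_l$ for the first assertion, and $b_j=j^{-\alpha}$ for the second. By (7), if $J$ is large, some sign choice requires size greater than $2^{J/5}$ at both noise levels. In both cases $\log N_0(\varepsilon_l)=o(J)$ as $J\to\infty$ with $l$ and $J_{l-1}$ fixed. Choosing the $J_l$ successively, and then the signs, completes the proof. $\square$

### 5.4 Generalization

**Corollary 5.4** *Assume (U), (H) and (R), and let $\gamma>0$. Draw $S$ independent copies of $(\delta,\phi(u))$. Let $\hat f$ minimize the empirical mean square error, up to $1/S$, among networks of size at most $S^{\gamma/5}$ clipped at $\pm\sup_{X'}|\phi|$. Then, for independent test data $\delta$,*
$$\sup_{0\le\Sigma\le I}\mathbb E|\hat f(\delta)-f_\Sigma(\delta)|^2\le C_\gamma S^{-1+\gamma}.$$

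**Proof.** For bounded responses and a bounded class of pseudo-dimension $V$, the risk of least squares is at most $CV\log(2S)/S$ plus twice the squared approximation error [8, Chapter 11]. Here $V\le CS^{4\gamma/5}$. By Theorem 5.2(ii), the squared approximation error is $O(1/S)$. $\square$

## 6 Conclusions and Extensions

For holomorphic problems with uniform priors and functionally independent observations, the worst-case network size over all noise levels $0\le\Sigma\le I$ is $\varepsilon^{-o(1)}$, and no rate for the $o(1)$ holds in general. Thus the exponential rate of [10] can be lost as $\Sigma\to0$, but every algebraic rate survives. Training needs only forward simulations from the prior.

The results have several limitations. The error is measured in mean square under the law of the data, whereas [10] uses the supremum norm on compact sets. At zero noise, $f_\Sigma$ is defined only almost everywhere and can be discontinuous. The constants are not explicit, and they depend on $K$ and $\gamma$. We make no claim about the cost of finding the weights. For Gaussian priors, and for forward maps violating (R), we have not removed the factor $\sigma^{-\gamma}$.

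## A Proof of Theorem 4.1

We first prove the theorem on a torus whose dimension is proportional to $n$, and then reduce to that case.

### A.1 The Torus

Give $\mathbb T^D$ its Haar probability measure, and let $\mathcal I_d=\{\alpha\in\mathbb Z^D:\|\alpha\|_1\le d\}$.

**Lemma A.1** *Let $A\ge1$, and let $B\subset\mathbb T^D$ have measure at least $e^{-2AD}$. For every $d$ there is $\mathcal I\subset\mathcal I_d$ with $|\mathcal I|\ge|\mathcal I_d|/2$ such that*
$$\sup_B|p|\ge e^{-C_1d}$$
*for every nonzero trigonometric polynomial $p$ with integer coefficients and spectrum in $\mathcal I$. The constant $C_1$ depends only on $A$.*

**Proof.** For $k\ge1$, let $E_k\subset\mathbb T^{D-1}$ be the set over which the fiber of $B$ has measure in $(2^{-k},2^{1-k}]$. Since $\sum_{k\ge1}2^{1-k/2}<5$, some $k=k_D$ satisfies $\mathbb P(E_k)\ge2^{k/2}\mathbb P(B)/5$. Repeat the argument with $E_k$ in place of $B$. This yields $k_D,\dots,k_1$ with
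$$\sum_ik_i\le2\log_2(5^De^{2AD}).$$

For $a\in\mathbb C$, the set $\{z\in\mathbb T:|z-a|\le t\}$ has measure at most $t$. So on a set of measure $\lambda$, the average of $\log|z-a|$ is at least $\log(\lambda/e)$. By factorization, a univariate trigonometric polynomial with spectrum in $[-j,j]$ has supremum on such a set at least $(\lambda/e)^{2j}$ times the modulus of either extreme coefficient.

Apply this on the fibers, starting with the last variable and passing each time to a nonzero extreme coefficient. We obtain $\sup_B|p|\ge\exp(-4\sum_ik_i|\alpha_i|)$ for some $\alpha$ in the spectrum of $p$. The average of $|\alpha_i|$ over $\mathcal I_d$ is at most $d/D$. Markov's inequality now provides $\mathcal I$. $\square$

We use the Bernstein–Walsh–Siciak theorem [19]. For compact $\mathcal K\subset\mathbb C^N$, let $V_{\mathcal K}$ be the supremum of all plurisubharmonic (psh) functions that are at most $0$ on $\mathcal K$ and at most $\log^+|\cdot|+O(1)$ on $\mathbb C^N$. Suppose $V_{\mathcal K}$ is continuous, as it is for finite unions of closed balls. If $f$ is holomorphic on $\{V_{\mathcal K}<b\}$, then its best uniform approximation errors $e_j$ on $\mathcal K$ by polynomials of degree $j$ satisfy $\limsup e_j^{1/j}\le e^{-b}$.

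The next proof compares two entropy estimates for holomorphic functions, in the spirit of the Kolmogorov–Zakharyuta problem [21].

**Lemma A.2** *Theorem 4.1 holds with $\Omega$ replaced by $\mathbb T^D$ and with $n=D$. Here $Q$ is a real polynomial in $\cos\vartheta_i$, $\sin\vartheta_i$ and $c$, and gradients are taken in $\vartheta$.*

**Proof.** Let $\Lambda=e^{\gamma D/2}w$, and let $v_1,\dots,v_M\in H_Q(w)$ be $\Lambda$-separated. It suffices to show that $M\le e^{\gamma D/2}/2$. Put $m=\deg Q+1$; we may assume $m\ge2$. Fix $h>3$ so that $b:=(C_1+2)/(h-3)\le\gamma/4$, and take $\beta=\gamma/(8h)$.

**Step 1 (complexification).** Write $Q$ as a polynomial in $z_i=e^{\mathrm i\vartheta_i}$, $z_i'=e^{-\mathrm i\vartheta_i}$ and $c$. In $\mathbb C^{2D+2}$, with coordinates $(z,z',c,t)$, let $V$ be the zero set of
$$g=\big((z_iz_i'-1)_{i\le D},\ Q,\ t\,\partial_cQ-1\big).$$
The Jacobian of $g$ in $(z',c,t)$ is invertible on $V$. So $V$ is smooth of pure dimension $D$, with local coordinates $z$. By Bézout's theorem, $\deg V\le2^Dm^2$. On $V$ we have
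$$dc=\sum_iE_i\frac{dz_i}{z_i},\qquad E_i=-t\,(z_i\partial_{z_i}-z_i'\partial_{z_i'})Q,\qquad\deg E_i\le m .$$

Let $\tilde B_k$ be the compact set of points of $V$ with $\vartheta$ and $c$ real, $|c-v_k|\le w$, $|E|\le w$ and $|c|,|t|\le T$. Choose $T$ so large that each $\tilde B_k$ projects onto a subset of $\mathbb T^D$ of measure at least $e^{-2AD}$. Put $\tilde B=\bigcup_k\tilde B_k$.

**Step 2 (a separating potential).** With $T'$ to be chosen, define
$$\varphi=\max\Big\{0,\ \log\|(z,z')\|_\infty,\ \log\frac{|c|}T,\ \log\frac{|t|}T,\ \frac1m\log\frac{|E|}w,\ \frac1m\log(T'|g|)\Big\}.$$
This function is continuous and psh, is at most $\log^+|\cdot|+O(1)$, and vanishes on $\tilde B$. The compact set $V_0=V\cap\{\varphi\le2h\}$ does not depend on $T'$. At its points, vectors tangent to $V$ satisfy $|dc|\le we^{2h(m+1)}|dz|$.

Take a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi''|\le C\Lambda^{-2}$. We require $\chi=0$ within distance $w$ of $\{v_1,\dots,v_M\}$, and $\chi=1$ at distance at least $\Lambda/3$ from this set. Put
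$$\rho_0=h\,\chi(\operatorname{Re}c)+\frac{|z|^2}{De^{4h}} .$$
On those tangent vectors, the Levi form of $\rho_0$ is at least
$$\big(D^{-1}e^{-4h}-Che^{4h(m+1)-\gamma D}\big)|dz|^2 ,$$
which is positive definite for large $D$.

The Levi form of $|g|^2$ is nonnegative, and on $V$ its kernel is the tangent space. By compactness, $\rho=\rho_0+T''|g|^2$ is psh on a neighborhood of $V_0$ if $T''$ is large. The compact sets $\{\varphi\le2h\}$ decrease to $V_0$ as $T'\to\infty$. Choose $T'$ so that $\{\varphi\le2h\}$ lies in that neighborhood and $T''|g|^2\le1$ on it. Then $\rho\le h+2<2h$ on this set.

Define $\Psi=\max(\rho,\varphi)$ on $\{\varphi<2h\}$, and $\Psi=\varphi$ elsewhere. The two definitions agree near $\{\varphi=2h\}$. So $\Psi$ is continuous and psh, with the same growth as $\varphi$. Moreover $\Psi\le1$ on $\tilde B$, and $\Psi\ge h$ wherever $\chi(\operatorname{Re}c)=1$.

Choose a finite union $\mathcal K$ of closed balls with $\tilde B\subset\mathcal K\subset\{\Psi\le2\}$. Then $V_{\mathcal K}\ge\Psi-2$. So the indicator of $\{|\operatorname{Re}c-v_k|<\Lambda/3\}$ is locally constant on $\{V_{\mathcal K}<h-2\}$. For all large $j$, the Bernstein–Walsh–Siciak theorem gives polynomials $p_k$ of degree at most $j$ with
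$$|p_k-\mathbf 1_{k=l}|\le e^{-(h-3)j}\quad\text{on }\tilde B_l.\tag{10}$$

**Step 3 (counting).** Let $d\to\infty$ with everything else fixed, and take $j=\lceil bd\rceil$. Lemma A.1 gives a set $\mathcal I^k\subset\mathcal I_d$ for the projection of each $\tilde B_k$. Consider all functions $\sum_kq_kp_k$ on $\tilde B$, where $q_k$ has spectrum in $\mathcal I^k$ and coefficients in $\{0,\dots,2^d-1\}$.

There are at least $2^{dM|\mathcal I_d|/2}$ choices. The error in (10) is at most $e^{-(C_1+2)d}$. So for large $d$ these functions are bounded by $e^d$, and they are $\frac12e^{-C_1d}$-separated in the supremum norm.

They are restrictions of polynomials of degree at most $d+j$. By the Hilbert polynomial of $V$, and since $|\mathcal I_d|\sim(2d)^D/D!$, they lie in a complex vector space of dimension
$$N\le(1+o(1))\,\deg V\,\frac{(d+j)^D}{D!}\le(1+o(1))\,m^2(1+b)^D|\mathcal I_d| .$$
A volume comparison bounds their number by $(1+4e^{(C_1+1)d})^{2N}$. Taking logarithms and letting $d\to\infty$ gives
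$$M\le6(C_1+1)\,m^2e^{\gamma D/4}.$$
This proves the lemma for large $D$. $\square$

### A.2 Reduction of the Dimension

Define a random map $\Gamma:SO(3)^D\to\Omega$ by
$$\Gamma(x)_j=O_j\,x_{b(j)}\,O_j' .$$
Here $O_j,O_j'$ are uniform rotations and $b(j)$ is uniform in $\{1,\dots,D\}$, all independent. We show that $\Gamma$ samples small sets. For random subspaces of a sphere, a result of this kind is due to Klartag and Regev [14].

We use the following inequality of Keller, Lifshitz and Marcus [13, Theorem 1.5]. Let $f$ be a $\{0,1\}$-valued function with mean $\alpha$ on a power of a finite probability space. Suppose that, for every $k$, fixing any $k$ coordinates gives conditional mean at most $e^k\alpha$. Then its Efron–Stein components satisfy, with an absolute constant $C_0$,
$$\|f^{=k}\|_2^2\le\alpha^2\big(C_0\log(1/\alpha)/k\big)^k\qquad\big(1\le k\le\tfrac14\log(1/\alpha)\big).$$
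For $0\le\rho\le e^{-4}$, larger $k$ satisfy $\rho^k\le\alpha$. Therefore
$$\sum_{k\ge0}\rho^k\|f^{=k}\|_2^2\le2\alpha^{2-C_0\rho}.\tag{11}$$

**Lemma A.3** *For $A\ge1$ and $0<\gamma\le1$ there is an integer $A_1$ such that the following holds for large $n$ and $D=A_1n$. If $B\subset\Omega$ has measure at least $e^{-An}$, then with probability at least $e^{-\gamma n}$ the set $\Gamma^{-1}(B)$ has measure at least $e^{-(A+1)n}$.*

**Proof.** Let $g_B$ be the measure of $\Gamma^{-1}(B)$. We have $\mathbb E|g_B-g_{B'}|\le\mathbb P(B\triangle B')$, and the estimates below leave room for constant factors. So we may assume that $B$ is a union of products of cells from one finite partition of $SO(3)$.

We decompose $B$ as in the density-restoring partition of [7]. While the remaining set $B'$ has measure at least $\mathbb P(B)/2$, choose a set $S$ of coordinates and a product $U$ of cells in these coordinates that maximize $e^{-|S|}\mathbb P(B'\mid\omega_S\in U)$. Remove the piece $U\times B^*=B'\cap\{\omega_S\in U\}$.

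By maximality, $f=\mathbf 1_{B^*}$ satisfies (11), and its mean is $\alpha\ge e^{|S|}\mathbb P(B)/2$. In particular, both $|S|$ and $\log(1/\alpha)$ are at most $2An$.

Fix a piece, and condition on injective values of $b$ on $S$. Then $g=g_{U\times B^*}$ has mean $\mathbb P(U\times B^*)$. Its second moment is the probability that $\omega=\Gamma(x)$ and $\omega'=\Gamma(x')$ both lie in the piece, for independent uniform $x,x'$.

Put $\xi_l=x_l^{-1}x_l'$. Given $\xi$, the pairs $(\omega_j,\omega_j')$ are independent, and
$$\omega_j'=\omega_j\,O_j'^{-1}\xi_{b(j)}O_j' ,$$
with $\omega_j$ uniform and independent of $(b(j),O_j')$. For $j\notin S$, the transition operator is convolution with a central measure. In terms of the characters $\chi_k$ of $SO(3)$, its eigenvalues on functions of mean zero are
$$\lambda_k=\frac1D\sum_{l\le D}\frac{\chi_k(\xi_l)}{2k+1},\qquad k\ge1 .$$

The terms with $l\in b(S)$ contribute at most $2A/A_1$ to $|\lambda_k|$. For the remaining sum, the supremum over $k$ of its modulus has mean at most $D^{-1/2}$, by orthonormality of characters. This supremum changes by at most $2/D$ when one $\xi_l$ changes. Fix $\rho\in(0,e^{-4}]$ and take $A_1$ large. By McDiarmid's inequality, given $(\xi_l)_{l\in b(S)}$, we have $\sup_k|\lambda_k|\le\rho$ except with probability $e^{-D\rho^2/8}\le\alpha^2$.

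Given $(\xi_l)_{l\in b(S)}$, inequality (11) therefore shows that the coordinates outside $S$ of both points lie in $B^*$ with probability at most $3\alpha^2e^{2C_0A\rho n}$. After averaging over $(\xi_l)_{l\in b(S)}$, the variables $\omega_j,\omega_j'$ with $j\in S$ are independent and uniform. Hence
$$\mathbb E\big[g^2\,\big|\,b|_S\big]\le3e^{2C_0A\rho n}\,\mathbb P(U\times B^*)^2 .$$

The map $b$ is injective on $S$ with probability at least $e^{-|S|^2/D}\ge e^{-4A^2n/A_1}$. Let $\tilde g\le g_B$ be the sum of the variables $g$ over those pieces for which this happens. Choose $\rho$ small and then $A_1$ large. With Minkowski's inequality we obtain
$$\mathbb E\tilde g\ge e^{-\gamma n/5}\,\mathbb P(B),\qquad\|\tilde g\|_2\le e^{\gamma n/5}\,\mathbb P(B).$$
The Paley–Zygmund inequality gives $\mathbb P(\tilde g\ge\mathbb E\tilde g/2)\ge e^{-4\gamma n/5}/4$, which proves the lemma. $\square$

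**Proof of Theorem 4.1.** Assume $\gamma\le1$, and apply Lemma A.3 with $\gamma/3$. Parametrize $SO(3)^D$ by Euler angles $\vartheta\in\mathbb T^{3D}$. Haar measure is the image of a measure with density at most $2^D$. Composing $Q$ with $\Gamma$ gives a polynomial $Q^\Gamma$ on $\mathbb T^{3D}\times\mathbb R$ of degree at most $3\deg Q$.

For fixed $\vartheta$, the image point $\omega$ is independent of $(b,O')$. The derivative of a root with respect to an Euler angle of $x_l$ is $\sum_{j:b(j)=l}\nabla_jc\cdot e_j$, where the $e_j$ are independent uniform unit vectors. By Hoeffding's inequality, its modulus exceeds $n|\nabla c|$ with probability at most $2e^{-n^2/2}$.

Take a union bound over angles and roots, and apply Markov's inequality. Except for a set of $\Gamma$ of probability $e^{-n^2/5}$, all roots satisfy $|\nabla_\vartheta c|\le n^2|\nabla c|$ outside a set of $\vartheta$ of measure $e^{-n^2/5}$.

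Consequently, each $v\in H_Q(w)$ belongs with probability at least $e^{-\gamma n/3}/2$ to
$$H^\Gamma=\{v:\ \mathbb P(B_{Q^\Gamma}(v,n^2w))\ge2^{-D-1}e^{-(A+1)n}\}.$$
Since $D$ is a fixed multiple of $n$, Lemma A.2 gives $|H^\Gamma|\le e^{\gamma n/3}n^2w$ for every $\Gamma$, provided $\beta$ is small. By Fubini's theorem,
$$|H_Q(w)|\le2n^2e^{2\gamma n/3}w\le e^{\gamma n}w .\qquad\square$$

## B Semialgebraic Integrals

We use quantifier elimination, cell decomposition and piecewise monotonicity of semialgebraic functions [2].

**Lemma B.1** *Let $g:\mathbb R^p\times\mathbb R\times[0,1]^i\to[0,1]$ be semialgebraic, and put $I(a,v)=\int g(a,v,\theta)\,d\theta$. There are finitely many polynomials $Q(a,c)$ with the following property for large $n$. If $I(a,v)\ge e^{-n^2/2}$ and $I(a,\cdot)$ is integrable, then one of the $Q(a,\cdot)$ has a simple real root $c$ with*
$$|c-v|\le2n^{2i}\,\frac{\int I(a,v')\,dv'}{I(a,v)} .$$

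**Proof.** Put $g_i=g$ and $g_{l-1}=\sup_{\lambda>0}\lambda\,|\{\theta_l:g_l>\lambda\}|$. Lengths of one-dimensional fibers are semialgebraic functions, so every $g_l$ is semialgebraic. The layer cake formula gives
$$g_{l-1}\le\int g_l\,d\theta_l\le e^{-n^2}+n^2g_{l-1}.$$
Thus $Y=g_0$ satisfies $Y\le I$ everywhere, and $Y\ge I/(2n^{2i})$ at the point in question.

Consider the pairs $(a,c)$ for which $Y(a,\cdot)$ is neither constant nor strictly monotone near $c$. They form a semialgebraic set with finite fibers. Each such $c$ is a zero of a defining polynomial that does not vanish identically in $c$. It is therefore a simple zero of that polynomial or of one of its $c$-derivatives. Let the list consist of all these polynomials and derivatives.

If $(v-t,v+t)$ contains no simple root from the list, then $Y(a,\cdot)$ is monotone there. Hence $tY(a,v)\le\int I(a,v')\,dv'$, which gives the assertion. $\square$

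**Lemma B.2** *Let $g:\mathbb R^p\times[0,1]^q\to[-1,1]$ be semialgebraic over $\mathbb Q$, and let $A,\gamma>0$. For rational $a$ with at most $An$ bits, $\int g(a,\theta)\,d\theta$ can be computed to accuracy $e^{-An}$ in time $Ce^{\gamma n}$.*

**Proof.** We use a one-dimensional reparametrization of Yomdin–Gromov type [24]. Fix $k$, and first let $q=1$. There are semialgebraic breakpoints $0=c_0(a)\le\dots\le c_M(a)=1$, defined over $\mathbb Q$, between which the derivatives of $g(a,\cdot)$ up to order $k+1$ are continuous and have constant sign.

Between breakpoints, $|\partial_\theta^jg|$ is monotone for $j\le k$. A $j$-th finite difference, taken on the side where it is larger, shows that
$$|\partial_\theta^jg|\le C\operatorname{dist}(\theta,\{c_0,\dots,c_M\})^{-j}.$$

Let $x(t)$ be the polynomial with $x(0)=0$, $x(1)=1$ and $x'$ proportional to $(t(1-t))^k$. Put
$$g^*(a,t)=\sum_l(c_l-c_{l-1})\,x'(t)\,g\big(a,c_{l-1}+(c_l-c_{l-1})x(t)\big).$$
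This function is semialgebraic over $\mathbb Q$ and has the same integral as $g$. The $j$-th $t$-derivative of the last factor is $O((t(1-t))^{-j})$. So the derivatives of $g^*$ up to order $k$ are bounded on $(0,1)$, uniformly in $a$. A composite open Newton–Cotes rule with $O(N)$ rational nodes and bounded total absolute weight integrates $g^*$ with error $CN^{-k}$.

For $q>1$, do this in the last variable, regard the node as a further parameter, and repeat. Up to error $CN^{-k}$, the integral becomes a rational combination of $O(N^q)$ values of one fixed bounded semialgebraic function. Each value is computed to $O(n)$ bits in time polynomial in $n$, by bisection using a quantifier-free description of the epigraph. Take $N=\lceil Ce^{An/k}\rceil$ and $k>2qA/\gamma$. $\square$
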